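\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\mathbf e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tU}{\widetilde U}
\newcommand{\hX}{\widehat X}
\newcommand{\bW}{\overline W}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Stepsizes for Non-convex Decentralized Stochastic\\ Gradient Tracking over Fixed and Random Networks}
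\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and You proved a non-convex convergence rate for decentralized stochastic gradient tracking (DSGT) over a fixed network. Their stepsizes are at most of order $(1-\rho)^2/(L(1+M))$, where $1-\rho$ is the spectral gap and $M$ measures how fast the gradient variance grows with the gradient. We enlarge this range and let the weight matrix be redrawn independently at every iteration. For every i.i.d.\ lazy network with symmetric mean, we show that under bounded variance the stepsize threshold is $(1-\rho)/L$, up to the square root of a logarithm. Published analyses of DSGT over random networks require $(1-\rho)^2/L$. The logarithm is absent for randomized gossip and for independent link failures on bounded-degree graphs with comparable weights. We also replace the product $M/(1-\rho)^2$ by a sum of two terms, the centralized term $M/n$ and a network term proportional to $\sqrt M$. This is an improvement already for fixed networks. Finally, we prove lower bounds for each individual network. They determine the worst-case rate of DSGT up to constants on a large class of networks.
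\end{abstract}

\section{Introduction}

\subsection{Decentralized empirical risk minimization}
Consider $n\ge2$ nodes that train one model without sharing their data. Node $i$ stores a dataset $\mathcal D_i$, and the common task is
\begin{equation}\label{obj}
\min_{x\in\R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\eta\sum_{d\in\mathcal D_i}l(x;d).
\end{equation}
The loss $l$ may be non-convex, and $\eta$ is the fraction of each dataset used in one mini-batch. At iteration $k$ the nodes average with their neighbors through a doubly stochastic matrix $W_k$. This matrix is fixed if the links are reliable. It is random if links fail, or if only a random pair of nodes communicates, as in gossip \cite{BGPS}.

For a fixed matrix, the main theorem of Zhang and You \cite{ZY} gives the rate of DSGT for all non-increasing stepsizes below a threshold of order
\[
\frac1{L\Lambda},\qquad \Lambda=\frac{1+M}{(1-\rho)^2}.
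\]
The number $\Lambda$ multiplies the $1/K$ term of the rate after $K$ iterations. When the additive part of the gradient noise is small, the iteration complexity is therefore proportional to $\Lambda$. Our aim is to find its correct value.

\subsection{Our contributions}
We keep the algorithm, the variance condition and the error criterion of \cite{ZY}, and let the $W_k$ be i.i.d.

First, suppose that the self-weights are at least $1/2$ and that $\E W_k$ is symmetric, with spectral gap $p$; then $p$ is of order $1-\rho$. We show that one may take
\[
\Lambda=\frac{\sqrt{\kappa+M}}{p}+\frac Mn,\qquad 1\le\kappa\le\ln\big(e+\min\{n,1/p\}\big).
\]
The links within one iteration may be arbitrarily correlated. With exact gradients, this lowers the iteration complexity of DSGT over random networks from $O(p^{-2}/\epsilon)$ to $O(\sqrt\kappa\,p^{-1}/\epsilon)$. Conversely, on \emph{every} such network with $p\le1/2$, DSGT diverges on some quadratic problem once the stepsize reaches $80p/L$.

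Second, we sharpen the dependence on $M$. On a fixed symmetric lazy network we obtain $\Lambda=1/p+\sqrt{MV_{\max}}+M/n$, where $V_{\max}\le1/p$ is an explicit network constant. On a ring this is of order $n^2+M/n$, against $(1+M)n^4$ in \cite{ZY}. For an arbitrary doubly stochastic matrix we obtain $\Lambda=(1-\rho)^{-2}+\sqrt M(1-\rho)^{-3/2}+M/n$, so the improvement covers the whole setting of \cite{ZY}.

Third, we prove a lower bound for every constant stepsize. Suppose that a parameter $\omega$, which measures the randomness of the network, is bounded. Then the lower bound matches every term of our rate if $M=0$, and it does so for all $M$ if the network is vertex-transitive.

\subsection{Related work}
DSGT is due to Pu and Nedi\'c \cite{PN}, who also studied a gossip version for strongly convex problems. For fixed networks and bounded variance ($M=0$), the non-convex analysis of \cite{ZY} was refined in \cite{XKK,KLS,AY}. Koloskova, Lin and Stich \cite{KLS} and Alghunaim and Yuan \cite{AY} obtain a dependence of order $1/p$ for symmetric positive semidefinite matrices, up to logarithms or higher-order terms. The authors of \cite{KLS} point out that extending their analysis to changing graphs is not straightforward. They also mention growing variance, but state no bound for it. A square-root dependence on a growth constant is known for decentralized SGD under a restriction on data heterogeneity \cite{KLBJS}.

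For changing networks, the closest work is that of Song, Huang and Pu \cite{SHP}. For i.i.d.\ matrices and bounded variance, their non-convex bound requires stepsizes $O((1-\rho)^2/L)$, and its network noise term is of order $(1-\rho)^{-3}$. Alghunaim \cite{A26} obtains the same powers for convex problems over deterministic sequences; see also \cite{NOS}. The network model of \cite{SHP} is wider than ours, and their variance may grow with the local function gap. We do not treat those extensions. Methods with several gossip rounds per update can be faster than DSGT \cite{LD,HY}. Our lower bounds concern DSGT only.

Several of our tools come from earlier work. The kernel $G_r$ below appears for fixed matrices in \cite{KLS,ACS}. Noise constants that use the whole spectrum appear in \cite{TKS} for decentralized SGD and in \cite{ACS} for strongly convex DSGT. The Lyapunov matrix $Q$ is the i.i.d.\ analogue of the one in \cite{A26}, and effective resistances enter the analysis of gossip in \cite{Even}. Lemma~\ref{lem:cons} is modeled on Ball's inequality that Hilbert space has Markov type~2 \cite{Ball}. Lemma~\ref{lem:weight} adapts the classical Caccioppoli argument. To our knowledge, the use of such estimates to control the tracking variable is new.

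\medskip\noindent{\bf Notations}\quad
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\ve_j$ for the coordinate vectors, $J=\one\one^\T/n$, and $\widetilde A=(I-J)A$. A matrix $A$ is \emph{centered} if $JA=0$. For a random $n\times m$ matrix $A$ and a fixed $P\succeq0$, let
\[
|A|_P^2=\tfrac1n\E\tr(A^\T PA),\qquad |A|=|A|_I .
\]
The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The pseudoinverse is denoted by $\dagger$.

\section{The Decentralized Stochastic Gradient Tracking algorithm (DSGT)}
Row $i$ of $X_k\in\R^{n\times m}$ is the iterate $x_{i,k}$ of node $i$. Let $\nabla F(X_k)$ have rows $\nabla f_i(x_{i,k})$. Let $\partial_k$ have rows $\partial f_i(x_{i,k};\xi_{i,k})=\sum_{d\in\xi_{i,k}}\nabla l(x_{i,k};d)$, where $\xi_{i,k}$ is a uniform mini-batch of size $\eta|\mathcal D_i|$. From a deterministic $X_1$ and $Y_1=\partial_1$, DSGT iterates
\begin{equation}\label{alg}
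X_{k+1}=W_k(X_k-\gamma_kY_k),\qquad Y_{k+1}=W_kY_k+\partial_{k+1}-\partial_k .
\end{equation}
Double stochasticity gives $JY_k=J\partial_k$. Hence the average iterate $\bar x_k=X_k^\T\one/n$ satisfies
\begin{equation}\label{avg}
\bar x_{k+1}=\bar x_k-\gamma_k\partial_k^\T\one/n .
\end{equation}

\subsection{Scaling of the local objectives}
The factor $\eta$ in \eqref{obj} makes the mini-batch gradient unbiased for $\nabla f_i$. It does not change the iterates. In the notation of \cite{ZY}, the quantities $L$, $M$, $\bar\sigma^2$ and $R(K)$ defined below are $\eta L$, $n^2\lambda^2$, $\sigma_s^2/n$ and $\eta^2R(K)/n^2$, respectively.

\subsection{Comparison with the earlier analysis}
The variable $Y_k$ accumulates gradient increments for about $1/(1-\rho)$ iterations, and $X_k$ accumulates $Y_k$ for as long. Bounding each stage by contraction, as in \cite{ZY}, gives the factor $(1-\rho)^{-2}$. For a fixed symmetric matrix, diagonalization reveals a cancellation that saves one power. Random matrices need not have common eigenvectors. We show instead that the mean squared displacement of the consensus error over $r$ iterations grows like $r$ rather than $r^2$. This property passes through the Lipschitz map $\nabla F$, and it suffices to control $Y_k$.

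\section{Theoretical result}

\begin{assum}\label{as1}\leavevmode
\begin{enumerate}
\item[(a)] Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.
\item[(b)] The $W_k$ are independent copies of a nonnegative doubly stochastic random matrix $W$, and $\rho^2:=\|\E(W-J)^\T(W-J)\|<1$.
\item[(c)] The mini-batches are mutually independent and independent of the matrices. The stochastic gradients are unbiased, and
\[
\E\|\partial f_i(x;\xi_{i,k})-\nabla f_i(x)\|^2\le\sigma_i^2+M\|\nabla f(x)\|^2\quad\text{for all }i,k,x .
\]
\end{enumerate}
\end{assum}

For a deterministic $W$ these are the hypotheses of \cite{ZY}. Put $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$ and $\sigma_{\max}=\max_i\sigma_i$. Our sharp results use one more condition.

\begin{assum}\label{as2}
Almost surely $W_{ii}\ge1/2$ for all $i$, and $\bW=\E W$ is symmetric.
\end{assum}

Any symmetric $W$ satisfies this after it is replaced by $(I+W)/2$. Under Assumption~\ref{as2}, let $\cL=I-\bW$, and let $p$ be the smallest eigenvalue of $\cL$ on $\one^\perp$. Let $\Phi_0=I-J$, $\Phi_r=W_1\cdots W_r-J$ and $N=W-\bW$. Define
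\begin{gather*}
Q=\sum_{r\ge0}\E\,\Phi_r^\T\Phi_r,\qquad \omega=\|\E N^\T QN\|,\qquad \kappa=\ln(e+\omega),\\
G_r=(r+1)\Phi_{r+1}-r\Phi_r,\qquad V_j=\sum_{r\ge0}\E\|G_r\ve_j\|^2 .
\end{gather*}
The number $\omega$ measures the randomness of the network. The number $V_j$ measures the disagreement caused by gradient noise at node $j$. We write $V_{\min}$, $\bar V$ and $V_{\max}$ for the minimum, mean and maximum of the $V_j$. The following estimates are proved in Appendix~\ref{appB}.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as1}(b) and~\ref{as2}, the following hold.
\begin{enumerate}
\item[(a)] $p/2\le1-\rho\le p$ and $\omega\le\min\{n,1/p\}$.
\item[(b)] If $W$ is deterministic, then $\omega=0$ and $V_j\le(\cL^\dagger)_{jj}\le1/p$.
\item[(c)] Let $W=I-\sum_ew_eb_eb_e^\T$, where $e=\{i,j\}$ runs over the edges of a graph of maximum degree $d$, $b_e=\ve_i-\ve_j$ and $\E w_e>0$. Suppose that the $w_e$ are uncorrelated (link failures), or that at most one of them is nonzero (gossip). Then
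\[
\omega\le\|\cL\|\max_e b_e^\T\cL^\dagger b_e\le 2d\,\frac{\max_e\E w_e}{\min_e\E w_e}.
\]
\end{enumerate}
\end{proposition}

As in \cite{ZY}, stationarity and consensus are measured together by
\[
R(K)=\frac{\sum_{k=1}^K\gamma_k\big(\E\|\nabla f(\bar x_k)\|^2+L^2|\tX_k|^2\big)}{\sum_{k=1}^K\gamma_k}.
\]
The initial point enters through
\[
\zeta=|(I-J)\nabla F(X_1)|,\qquad C_0=\frac{L^2|\tX_1|^2}{1-\rho}+\frac{\gamma_1^2L^2\zeta^2}{(1-\rho)^3}.
\]

\begin{theorem}\label{thm1}
There is an absolute constant $c>0$ with the following property. Let Assumption~\ref{as1} hold, and choose $(\Lambda,\Sigma)$ in one of three ways:
\begin{align*}
&\text{\rm(i) under Assumption~\ref{as2},}&\Lambda&=\frac{\sqrt{\kappa+M}}p+\frac Mn,&\Sigma&=\frac{\sigma_{\max}^2}{p^2};\\
&\text{\rm(ii) under Assumption~\ref{as2},}&\Lambda&=\frac{1+\omega}p+\sqrt{MV_{\max}}+\frac Mn,&\Sigma&=\frac1n\sum_jV_j\sigma_j^2;\\
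&\text{\rm(iii) in general,}&\Lambda&=\frac1{(1-\rho)^2}+\frac{\sqrt M}{(1-\rho)^{3/2}}+\frac Mn,&\Sigma&=\frac{\rho^2\bar\sigma^2}{(1-\rho)^3}.
\end{align*}
If the stepsizes are positive and non-increasing with $\gamma_1\le c/(L\Lambda)$, then for all $K\ge1$,
\begin{equation}\label{main}
R(K)\lesssim\frac1{\sum_{k=1}^K\gamma_k}\Big(f(\bar x_1)-f^\star+\frac{L\bar\sigma^2}n\sum_{k=1}^K\gamma_k^2+L^2\Sigma\sum_{k=1}^K\gamma_k^3+\gamma_1C_0\Big).
\end{equation}
\end{theorem}

Up to absolute constants and the form of $C_0$, the main theorem of \cite{ZY} is \eqref{main} for a deterministic $W$ with
\[
\Lambda=\frac{1+M}{(1-\rho)^2},\qquad \Sigma=\frac{\sqrt{1+M}\,\rho^2\bar\sigma^2}{(1-\rho)^3}.
\]
Case (iii) therefore contains it and improves both quantities.

From now on, $\Delta>0$ is any number such that
\begin{equation}\label{init}
f(\bar x_1)-f^\star\le\Delta,\qquad L|\tX_1|^2\le\Delta,\qquad\zeta^2\le L\Delta .
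\end{equation}

\begin{corollary}[Constant stepsize]\label{cor1}
In each case of Theorem~\ref{thm1}, the stepsize
\[
\gamma=\min\Big\{\frac c{L\Lambda},\Big(\frac{n\Delta}{L\bar\sigma^2K}\Big)^{1/2},\Big(\frac\Delta{L^2\Sigma K}\Big)^{1/3}\Big\}
\]
gives
\begin{equation}\label{rate}
R(K)\lesssim\sqrt{\frac{L\Delta\bar\sigma^2}{nK}}+\Big(\frac{L\Delta\sqrt\Sigma}K\Big)^{2/3}+\frac{L\Delta\Lambda}K .
\end{equation}
\end{corollary}

\begin{corollary}[Diminishing stepsize]
In each case of Theorem~\ref{thm1}, let $\gamma_k=a/k^\alpha$ with $\alpha\in[1/2,1)$ and $0<a\le c/(L\Lambda)$. Then
\[
R(K)\lesssim\frac1{aK^{1-\alpha}}\Big(\Delta+\frac{a^2L\bar\sigma^2}n\sum_{k=1}^Kk^{-2\alpha}+a^3L^2\Sigma\Big).
\]
\end{corollary}

Both follow by substitution in \eqref{main}, because $\gamma_1L\lesssim1-\rho$ implies $\gamma_1C_0\lesssim\Delta$.

For the converse, fix the law of $W$. Let $\cP$ be the class of problems and initial points that satisfy Assumption~\ref{as1} and \eqref{init} with given $L,M,\Delta$ and $\sigma_i=\sigma$.

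\begin{theorem}[Lower bounds on every network]\label{thm2}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as1}(b) and~\ref{as2} hold with $p\le1/2$, let $\gamma_k=\gamma>0$, and put
\[
\Lambda_-=\frac1p+\frac{\sqrt{MV_{\min}}}{1+\omega}+\frac Mn .
\]
\begin{enumerate}
\item[(a)] If $\gamma L\ge80p$ or $\gamma L\Lambda_-\ge C$, then some problem in $\cP$ has $R(K)\gtrsim L\Delta$ for all $K$, and $R(K)\to\infty$. Its objective $f$ is a strongly convex quadratic on $\R$.
\item[(b)] For every $\gamma$ and every $K\ge C/p$,
\[
\sup_{\cP}R(K)\gtrsim\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{nK}}+\Big(\frac{L\Delta\sigma\sqrt{\bar V}}{(1+\omega)K}\Big)^{2/3}+\frac{L\Delta\Lambda_-}K\Big\}.
\]
\end{enumerate}
\end{theorem}

For $M=0$, the stepsize threshold thus lies between $cp/(L\sqrt\kappa)$ and $80p/L$ on each of these networks.

Suppose further that $\omega\lesssim1$, and that either $M=0$ or $V_{\max}\lesssim V_{\min}$. The last condition holds if the law of $W$ is invariant under a transitive group of node permutations. Then part (b) matches \eqref{rate} in case (ii) term by term, whenever $K\ge C/p$ and that rate is below $L\Delta$.

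\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
We split the tracking variable into a gradient part and a noise part. The gradient part is bounded by the displacements of the iterates, and these are in turn bounded by the tracking variable. The stepsize condition lets us combine the two bounds.

Let $\cF_k$ be generated by the matrices and mini-batches with index less than $k$. A sequence is \emph{adapted} if its $k$-th term is $\cF_k$-measurable. Put $U_k=\nabla F(X_k)$ and $\Xi_k=\partial_k-U_k$, and let $\varepsilon_{j,k}$ be the rows of $\Xi_k$. Given $\cF_k$ and all the weight matrices, these rows are independent and have mean zero. By induction, all iterates have finite second moments.

For an adapted sequence $H$, define its tracker by
\[
Z_1[H]=\widetilde H_1,\qquad Z_{k+1}[H]=W_kZ_k[H]+\widetilde H_{k+1}-\widetilde H_k .
\]
Starting from $S_1=\hX_1=0$, define also
\[
S_{k+1}=W_kS_k-(I-W_k)\Xi_k,\qquad \hX_{k+1}=W_k\big(\hX_k-\gamma_k(S_k+\widetilde\Xi_k)\big).
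\]
These three sequences are adapted and centered. By \eqref{alg},
\begin{equation}\label{split}
\tY_k=Z_k[U]+S_k+\widetilde\Xi_k,\qquad \tX_{k+1}=W_k(\tX_k-\gamma_k\tY_k).
\end{equation}

Sums over $k$ or $t$ without limits run from $1$ to an arbitrary horizon $T$. A term with index below $1$ means the term with index $1$. We use Abel summation in the following form. If $\sum_ka_k\le A+\sum_kb_k$ for every $T$, and $w_k\ge0$ is non-increasing, then $\sum_kw_ka_k\le w_1A+\sum_kw_kb_k$.

\subsection{Preliminary lemmas}
Assumptions~\ref{as1} and~\ref{as2} hold in this subsection. Write $N_k=W_k-\bW$, $|A|_+=|A|_{\cL}$ and $|A|_-=|A|_{\cL^\dagger}$.

\begin{lemma}\label{lem:basic}
We have $0\preceq\cL\preceq I$ and $p>0$, and
\[
\E W^\T W\preceq I-\cL,\qquad \E N^\T N\preceq\cL-\cL^2,\qquad Q=I-J+\E W^\T QW\preceq I/p .
\]
For centered $A$, it holds that $p|A|^2\le|A|_+^2\le|A|^2\le|A|_-^2\le|A|^2/p$.
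\end{lemma}

\begin{proof}
The matrix $2W-I$ is nonnegative and doubly stochastic, so $\|v-2(I-W)v\|\le\|v\|$. Expanding and taking expectations gives $\E(I-W)^\T(I-W)\preceq\cL$. The left side equals both $\cL^2+\E N^\T N$ and $\E W^\T W-I+2\cL$. This proves the first two displayed bounds, and also $0\preceq\cL\preceq I$.

Jensen's inequality gives $1-p\le\rho<1$. For centered $v$ we have $\E\|Wv\|^2\le(1-p)\|v\|^2$, so $Q\preceq I/p$. The identity for $Q$ follows from $\Phi_{r+1}=\Phi_rW_{r+1}$. The norm comparisons hold because the spectrum of $\cL$ on $\one^\perp$ lies in $[p,1]$.
\end{proof}

The next lemma shows that squared displacements grow only linearly with the lag.

\begin{lemma}\label{lem:cons}
Let $\Gamma_{k+1}=W_k(\Gamma_k-P_k-E_k)$, where all terms are centered and $\Gamma_1$ is deterministic. Suppose that $P$ is adapted, that $E_k$ is determined by $\cF_k$ and the mini-batches of iteration $k$, and that $\E[E_k\mid\cF_k]=0$. Put
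\[
a_k=|P_k|_-^2+|E_k|^2,\qquad\Psi=|\Gamma_1|^2+\sum_ka_k .
\]
Then
\[
\sum_k|\Gamma_k|_+^2\le24\Psi,\qquad\sum_t|\Gamma_t-\Gamma_{t-r}|^2\lesssim r\Psi\quad\text{for all }r\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_k'=\Gamma_k-P_k-E_k$. The term $E_k$ is orthogonal in expectation to $\Gamma_k$ and $P_k$. Also $2|\Gamma_k|_+|P_k|_-\le\frac14|\Gamma_k|_+^2+4a_k$. Therefore
\[
|\Gamma_k'|^2\le|\Gamma_k|^2+\tfrac14|\Gamma_k|_+^2+5a_k,\qquad|\Gamma_k'|_+^2\ge\tfrac12|\Gamma_k|_+^2-a_k .
\]
Since $W_k$ is independent of $\Gamma_k'$, Lemma~\ref{lem:basic} gives
\[
|\Gamma_{k+1}|^2\le|\Gamma_k'|^2-|\Gamma_k'|_+^2\le|\Gamma_k|^2-\tfrac14|\Gamma_k|_+^2+6a_k .
\]
Summation proves the first claim.

For the second, write $\Gamma_{k+1}=\bW\Gamma_k-\bW P_k+D_k$ with $D_k=N_k\Gamma_k'-\bW E_k$. The $D_k$ are martingale differences, and
\[
|D_k|^2\le|\Gamma_k'|_+^2+|E_k|^2\le2|\Gamma_k|_+^2+3a_k .
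\]
With $s=\max\{t-r,1\}$,
\[
\Gamma_t-\Gamma_s=(\bW^{t-s}-I)\Gamma_s-\sum_{k=s}^{t-1}\bW^{t-k}P_k+\sum_{k=s}^{t-1}\bW^{t-k-1}D_k .
\]
We bound the three squared norms in an eigenbasis of $\cL$, with eigenvalues $\mu\in[p,1]$.
\begin{itemize}
\item If $t>r$, the first is at most $r|\Gamma_{t-r}|_+^2$, because $(1-(1-\mu)^r)^2\le r\mu$. For the at most $r$ other values of $t$, it is at most $|\Gamma_1|^2$.
\item The second is at most $\sum_{k=s}^{t-1}|P_k|_-^2$, by Cauchy--Schwarz and $\sum_{j\ge0}(1-\mu)^{2j}\le1/\mu$.
\item The third is at most $\sum_{k=s}^{t-1}|D_k|^2$, by orthogonality.
\end{itemize}
Each $k$ occurs for at most $r$ values of $t$. Summing over $t$ and using the first claim completes the proof.
\end{proof}

We next turn displacement bounds into a bound on the tracker.

\begin{lemma}\label{lem:track}
Let $H$ be adapted and square integrable.
\begin{enumerate}
\item[(a)] $\sum_k|Z_k[H]|^2\lesssim(1+\omega)^2\sum_k|\widetilde H_k|^2$.
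\item[(b)] If $a,b\ge0$ and $\sum_t|H_t-H_{t-r}|^2\le ar+br^2$ for all $r\ge1$, then
\[
\sum_k|Z_k[H]|^2\lesssim\frac1p\Big(|\widetilde H_1|^2+\kappa a+\frac bp\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $A$ be any adapted centered sequence, and let
\begin{equation}\label{Brec}
B_1=0,\qquad B_{k+1}=W_kB_k+N_kA_k .
\end{equation}
We claim that
\begin{equation}\label{two}
\sum_k|B_k|^2\le\frac6p\sum_k|A_k|_+^2,\qquad\sum_k|B_k|^2\le4(1+\omega)^2\sum_k|A_k|^2 .
\end{equation}
For the first bound, Lemma~\ref{lem:basic} gives
\begin{align*}
|B_{k+1}|^2&=|\bW B_k|^2+|N_k(B_k+A_k)|^2\\
&\le|\bW B_k|^2+\tfrac32|B_k|^2_{\cL-\cL^2}+3|A_k|_+^2\le|B_k|^2-\tfrac p2|B_k|^2+3|A_k|_+^2 ,
\end{align*}
where we used $(1-\mu)^2+\frac32\mu(1-\mu)\le1-\mu/2$. For the second, the identity for $Q$ and the relation $\E W^\T QN=\E N^\T QN$ give
\begin{align*}
|B_{k+1}|_Q^2&\le|B_k|_Q^2-|B_k|^2+2\omega|B_k||A_k|+\omega|A_k|^2\\
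&\le|B_k|_Q^2-\tfrac12|B_k|^2+(2\omega^2+\omega)|A_k|^2 .
\end{align*}
Summing the two recursions proves \eqref{two}.

Now let $A$ be the tracker on the mean network, that is, $A_1=\widetilde H_1$ and $A_{k+1}=\bW A_k+\widetilde H_{k+1}-\widetilde H_k$. Then $B=Z[H]-A$ solves \eqref{Brec}. Unrolling the recursion and using $\sum_{r>j}\cL\bW^{r-1}=\bW^j(I-J)$, we get
\begin{equation}\label{Arep}
A_t=\widetilde H_t-\sum_{r=1}^{t-1}\cL\bW^{r-1}\widetilde H_{t-r}
=\bW^{t-1}\widetilde H_1+\sum_{r\ge1}\cL\bW^{r-1}(H_t-H_{t-r}).
\end{equation}
On the eigenspace of $\mu\ge p$, the weights $\mu(1-\mu)^{r-1}$ are nonnegative and sum to one. Young's convolution inequality, applied to the first expression, gives $\sum_k|A_k|^2\le4\sum_k|\widetilde H_k|^2$. Together with the second bound in \eqref{two}, this proves (a).

For (b), put $\mu_0=(1+\omega)^2p$. Let $\cL_0$ be obtained from $\cL$ by replacing each eigenvalue $\mu$ with $\min\{\mu,\mu_0\}$. Split $A$ into its spectral parts with $\mu\le\mu_0$ and with $\mu>\mu_0$. The recursion \eqref{Brec} is linear, so we may apply the first bound in \eqref{two} to the first part and the second bound to the second part. Since also $|A_k|^2\le|A_k|^2_{\cL_0}/p$, we obtain
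\begin{equation}\label{ZA}
\sum_k|Z_k[H]|^2\lesssim\frac1p\sum_k|A_k|_{\cL_0}^2 .
\end{equation}
Apply Jensen's inequality on each eigenspace to the last sum in \eqref{Arep}. This yields
\[
\sum_t|A_t|^2_{\cL_0}\le2|\widetilde H_1|^2+2\sum_{r\ge1}\psi_r(ar+br^2),\qquad
\psi_r=\max_{p\le\mu\le1}\min\{\mu,\mu_0\}\,\mu(1-\mu)^{r-1}.
\]
From $(1-\mu)^{r-1}\le e^{1-\mu r/2}e^{-pr/2}$ we get $r\psi_r\lesssim\min\{1/r,\mu_0\}e^{-pr/2}$. Hence $\sum_rr^2\psi_r\lesssim1/p$. Splitting the sum at $r=1/\mu_0$ and $r=1/p$ also gives
\[
\sum_rr\psi_r\lesssim1+\ln(\mu_0/p)\lesssim\kappa .
\]
Substitution in \eqref{ZA} proves (b).
\end{proof}

The last two lemmas concern the gradient noise. Let $\chi_j=\E\|Q^{1/2}(I-W)\ve_j\|^2$. A single $\chi_j$ may be large, but the following weighted bound always holds.

\begin{lemma}\label{lem:weight}
We have $\sum_j\chi_j\le n$, and for all $u\in\R^n$,
\[
\sum_j\chi_ju_j^2\le2\|u\|^2+\frac{16}p\,u^\T\cL u .
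\]
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{lemma}\label{lem:noise}
Put $v_k=\frac1n\sum_jV_j\E\|\varepsilon_{j,k}\|^2$. For non-increasing stepsizes,
\[
\sum_t|\hX_t|^2\le5\sum_k\gamma_k^2v_k .
\]
Moreover, there is a positive integer $r_0\lesssim1/p$ such that, for a constant stepsize $\gamma$,
\[
\sum_t|\hX_t|^2\ge\frac{\gamma^2}2\sum_{k\le T-r_0}v_k .
\]
\end{lemma}

\begin{proof}
Let $\Phi(t,k)=W_{t-1}\cdots W_k-J$, with $\Phi(t,t)=I-J$. Unrolling gives $\hX_t=-\sum_{k<t}G(t,k)\Xi_k$, where
\[
G(t,k)=\gamma_k\Phi(t,k)-(\gamma_{k+1}+\dots+\gamma_{t-1})\,\Phi(t,k+1)(I-W_k).
\]
Given the weight matrices, the $\varepsilon_{j,k}$ are mutually orthogonal. Also, $G(t,k)$ is independent of $\Xi_k$. Hence
\begin{equation}\label{var}
|\hX_t|^2=\frac1n\sum_{k<t}\sum_j\E\|G(t,k)\ve_j\|^2\;\E\|\varepsilon_{j,k}\|^2 .
\end{equation}
Let $r=t-k-1$, and note that $G_r=\Phi_{r+1}-r\Phi_r(I-W_{r+1})$. Thus $G(t,k)$ has the law of $\gamma'G_r+(\gamma_k-\gamma')\Phi_{r+1}$ for some $\gamma'\in[0,\gamma_k]$. For a constant stepsize it has the law of $\gamma G_r$.

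Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_{r\ge1}(\frac1r\sum_{l<r}a_l)^2\le4\sum_{l\ge0}a_l^2$ for nonnegative $a_0,a_1,\dots$. Since $\Phi_r=\frac1r\sum_{l<r}G_l$, it gives
\begin{equation}\label{hardy}
\sum_{r\ge1}\E\|\Phi_r\ve_j\|^2\le4V_j .
\end{equation}
The upper bound follows from \eqref{var}, \eqref{hardy} and convexity of the squared norm.

For the lower bound, it suffices to show that $\sum_{r\ge r_0}\E\|G_r\ve_j\|^2\le V_j/2$ for all $j$. Put
\[
u_r=\E\|\Phi_{r+1}\ve_j\|^2+r^2\,\E\|\Phi_r(I-W_{r+1})\ve_j\|^2 .
\]
Then $\E\|G_r\ve_j\|^2\le2u_r$, and \eqref{hardy} gives $\sum_ru_r\le14V_j$. Each additional independent factor on the left contracts a centered vector in mean square. Hence
\[
u_r\le(r/l)^2(1-p)^{r-l}u_l\qquad\text{for }r\ge l\ge1 .
\]
In particular, $V_j$ is finite. Let $\tau=\lceil1/p\rceil$. Some $l\in[\tau,2\tau)$ has $u_l\le14V_j/\tau$. Therefore $u_r\lesssim pV_j(pr)^2e^{-pr}$ for $r\ge2\tau$, and a large absolute multiple of $\tau$ serves as $r_0$.
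\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
We take $c\le1$. No implied constant below depends on $c$. Put
\[
\delta_k=\begin{cases}L^2|\tX_k|_+^2/p&\text{in case (i)},\\ L^2|\tX_k|^2&\text{in cases (ii) and (iii)},\end{cases}
\qquad\theta_k=\E\|\nabla f(\bar x_k)\|^2+\delta_k,\qquad\Theta=\sum_k\theta_k .
\]
In all cases $\delta_k\ge L^2|\tX_k|^2$. With $g_k=U_k^\T\one/n$, Assumption~\ref{as1} gives
\begin{equation}\label{easy}
\E\|g_k-\nabla f(\bar x_k)\|^2\le\delta_k,\qquad\E\|g_k\|^2\le2\theta_k,\qquad|\Xi_k|^2\le\bar\sigma^2+2M\theta_k .
\end{equation}
The noise in \eqref{avg} has second moment $|\Xi_k|^2/n$.

\paragraph{Reduction to a consensus bound.}
We shall prove that, for every $T$,
\begin{equation}\label{key}
\sum_k\delta_k\lesssim C_0+\frac{L\bar\sigma^2}n\sum_k\gamma_k+L^2\Sigma\sum_k\gamma_k^2+c^2\Theta .
\end{equation}
We first check that this implies the theorem. Since $\gamma_kL\le1$, smoothness, \eqref{avg} and \eqref{easy} give
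\begin{equation}\label{descent}
\E f(\bar x_{k+1})\le\E f(\bar x_k)-\frac{\gamma_k}2\E\|\nabla f(\bar x_k)\|^2+\frac{\gamma_k}2\delta_k+\frac{L\gamma_k^2}{2n}(\bar\sigma^2+2M\theta_k).
\end{equation}
Summing and using $\gamma_1LM/n\le c$, we get
\[
(1-2c)\sum_k\gamma_k\theta_k\le2\big(f(\bar x_1)-f^\star\big)+\frac{L\bar\sigma^2}n\sum_k\gamma_k^2+2\sum_k\gamma_k\delta_k .
\]
Bound the last sum by Abel summation of \eqref{key} with weights $\gamma_k$. For small $c$, the resulting multiple of $c^2\sum_k\gamma_k\theta_k$ is absorbed on the left. This gives \eqref{main}.

Two further estimates are used in all cases. Put $\Pi=\frac1n\sum_k\gamma_k^2|\Xi_k|^2$. In \eqref{avg}, apply Cauchy--Schwarz to the gradients and orthogonality to the noise. This gives
\begin{equation}\label{drift}
\sum_t\E\|\bar x_t-\bar x_{t-r}\|^2\le2r\Pi+4r^2\gamma_1^2\Theta .
\end{equation}
Also, $\gamma_1L\le2c(1-\rho)$ and $\gamma_1LM/n\le c$ imply
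\begin{equation}\label{Pi}
\frac{L^2\Pi}{1-\rho}\lesssim\frac{L\bar\sigma^2}n\sum_k\gamma_k+c^2\Theta .
\end{equation}

\paragraph{The common part of cases (i) and (ii).}
By \eqref{split}, Lemma~\ref{lem:cons} applies with
\begin{align*}
&\text{case (i):}&\Gamma_k&=\tX_k,&P_k&=\gamma_k(Z_k[U]+S_k),&E_k&=\gamma_k\widetilde\Xi_k;\\
&\text{case (ii):}&\Gamma_k&=\tX_k-\hX_k,&P_k&=\gamma_kZ_k[U],&E_k&=0 .
\end{align*}
In both cases set
\[
H_k=\nabla F(\Gamma_k+\one\bar x_k^\T),\qquad\cN=\sum_k\big(|P_k-\gamma_kZ_k[H]|_-^2+|E_k|^2\big).
\]
Then $H$ is adapted and $|\widetilde H_1|=\zeta$. Smoothness, Lemma~\ref{lem:cons} and \eqref{drift} give
\[
\sum_t|H_t-H_{t-r}|^2\lesssim L^2(\Psi+\Pi)\,r+L^2\gamma_1^2\Theta\,r^2 .
\]
Hence, by Lemma~\ref{lem:track}(b),
\begin{align*}
\Psi&\le|\tX_1|^2+\frac{2\gamma_1^2}p\sum_k|Z_k[H]|^2+2\cN\\
&\lesssim|\tX_1|^2+\frac{\gamma_1^2\zeta^2}{p^2}+\frac{\kappa\gamma_1^2L^2}{p^2}(\Psi+\Pi)+\frac{\gamma_1^4L^2}{p^3}\Theta+\cN .
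\end{align*}
In both cases $\kappa\gamma_1^2L^2/p^2\le c^2$; in case (ii) this uses $\kappa\le(1+\omega)^2$. For small $c$ we can therefore absorb $\Psi$ on the left. Multiply by $L^2/p$, and use \eqref{Pi} and the first claim of Lemma~\ref{lem:cons}. The result is
\begin{equation}\label{common}
\frac{L^2}p\sum_k|\Gamma_k|_+^2\lesssim C_0+\frac{L\bar\sigma^2}n\sum_k\gamma_k+c^2\Theta+\frac{L^2}p\cN .
\end{equation}

\paragraph{Case (i).}
Here $H=U$, so $\cN\le\sum_k\gamma_k^2(|S_k|^2/p+|\Xi_k|^2)$. The identity for $Q$ and the conditional independence of the noise give
\[
|S_{k+1}|_Q^2=|S_k|_Q^2-|S_k|^2+\frac1n\sum_j\chi_j\E\|\varepsilon_{j,k}\|^2 .
\]
Apply Lemma~\ref{lem:weight} to $u_j=\|\nabla f(x_{j,k})\|$. We have $\frac1n\E\|u\|^2\le2\theta_k$. Since $|u_i-u_j|\le L\|x_{i,k}-x_{j,k}\|$ and $u^\T\cL u=\frac12\sum_{i,j}\bW_{ij}(u_i-u_j)^2$, we also have $\frac1n\E\,u^\T\cL u\le p\,\delta_k$. Therefore
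\[
\sum_k|S_k|^2\le\sum_k(\sigma_{\max}^2+20M\theta_k).
\]
By Abel summation and \eqref{easy},
\[
\frac{L^2}p\cN\lesssim\frac{L^2}{p^2}\sum_k\gamma_k^2(\sigma_{\max}^2+M\theta_k)\le L^2\Sigma\sum_k\gamma_k^2+c^2\Theta .
\]
The left side of \eqref{common} is $\sum_k\delta_k$, so \eqref{key} follows.

\paragraph{Case (ii).}
Here $P_k-\gamma_kZ_k[H]=\gamma_kZ_k[U-H]$ and $|U_k-H_k|\le L|\hX_k|$. Lemma~\ref{lem:track}(a) gives
\[
\cN\lesssim\frac{\gamma_1^2L^2(1+\omega)^2}p\sum_k|\hX_k|^2\le p\sum_k|\hX_k|^2 .
\]
Lemma~\ref{lem:noise} gives
\[
L^2\sum_k|\hX_k|^2\le5L^2\sum_k\gamma_k^2(\Sigma+2MV_{\max}\theta_k)\lesssim L^2\Sigma\sum_k\gamma_k^2+c^2\Theta .
\]
Finally, $\delta_k\le2L^2|\Gamma_k|_+^2/p+2L^2|\hX_k|^2$. These three bounds and \eqref{common} prove \eqref{key}.

\paragraph{Case (iii).}
Put $q=1-\rho$ and $Z_k=Z_k[U]$. The definition of $\rho$ gives
\begin{gather*}
|\tX_{k+1}|\le\rho|\tX_k|+\rho\gamma_k|\tY_k|,\qquad|Z_{k+1}|\le\rho|Z_k|+L|X_{k+1}-X_k|,\\
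|S_{k+1}|^2\le\rho^2|S_k|^2+4|\Xi_k|^2 .
\end{gather*}
By Young's convolution inequality, \eqref{drift} with $r=1$, and Abel summation,
\begin{gather*}
\sum_k\delta_k\lesssim C_0+\frac{\rho^2L^2}{q^2}\sum_k\gamma_k^2\big(|Z_k|^2+|S_k|^2+|\Xi_k|^2\big),\\
\sum_k|Z_k|^2\lesssim\frac{\zeta^2}q+\frac{\Theta+L^2\Pi}{q^2},\qquad\sum_k\gamma_k^2|S_k|^2\le\frac4q\sum_k\gamma_k^2|\Xi_k|^2 .
\end{gather*}
Consequently,
\[
\sum_k\delta_k\lesssim C_0+\frac{\gamma_1^2L^2}{q^4}(\Theta+L^2\Pi)+\frac{\rho^2L^2}{q^3}\sum_k\gamma_k^2(\bar\sigma^2+M\theta_k).
\]
The stepsize condition and \eqref{Pi} now give \eqref{key}. \qed

\subsection{Proof of Theorem \ref{thm2}}
All problems below are one-dimensional. In this proof the $\xi_{i,k}$ are independent uniform signs.

\paragraph{Step 1: divergence when $\gamma L\ge80p$.}
Let $h=80p/\gamma\le L$. Choose $\phi\perp\one$ with $\cL\phi=p\phi$ and $\|\phi\|^2=n$. The vectors $w^\pm=(\one\pm\phi)/\sqrt2$ have squared norm $n$, and
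\[
|(w_i^+)^2-1|+|(w_i^-)^2-1|=\max\{|\phi_i^2-1|,\,2|\phi_i|\}\ge4/5 .
\]
So one of them, say $w$, has $\sum_i|w_i^2-1|\ge2n/5$. Let $s_i=\operatorname{sign}(1-w_i^2)$, and let $\bar s$ be the mean of the $s_i$. Let $D$ be diagonal with
\[
D_{ii}=h\Big(\frac{s_i-\bar s}3+\frac1{30}\Big).
\]
Then $\|D\|\le h$, $\tr D=nh/30$ and $w^\T Dw\le-nh/10$.

For $\beta>0$ let $P_\beta=\beta\bW(\beta I+\cL)^{-2}\succeq0$. The eigenvalues of $P_p$ on $\operatorname{span}\{\one,\phi\}$ are $1/p$ and $(1-p)/(4p)$, and both are at least $1/(8p)$. Hence $w=P_p^{1/2}z$ for some $z$ with $\|z\|^2\le8pn$. The smallest eigenvalue of $\gamma P_\beta^{1/2}DP_\beta^{1/2}$ is therefore at most $-\gamma h/(80p)=-1$ at $\beta=p$. It tends to $0$ as $\beta\to\infty$, so it equals $-1$ at some $\beta\ge p$.

For this $\beta$ there is $v\ne0$ with $v=-\gamma P_\beta Dv$. Scale it so that $\|v\|^2=n\Delta/L$, and put $y=\beta(\beta I+\cL)^{-1}Dv$. Then
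\begin{equation}\label{eig}
(1+\beta)v=\bW(v-\gamma y),\qquad(1+\beta)y=\bW y+\beta Dv .
\end{equation}
Take exact gradients, $X_1=v$, and $f_i(x)=\frac12D_{ii}x^2+(y-Dv)_i\,x$. Since $\one^\T y=\one^\T Dv$, we have $f(x)=hx^2/60$. Moreover, $Y_1=y$ and $\|y\|\le L\|v\|$, so the problem lies in $\cP$.

The recursion is linear, and $W_k$ is independent of $(X_k,Y_k)$. Thus \eqref{eig} gives $\E X_k=(1+\beta)^{k-1}v$. Averaging the first identity in \eqref{eig} over the nodes gives
\[
(\beta+\gamma h/30)\,\bar v=-\gamma\one^\T D\widetilde v/n .
\]
Hence $\sqrt n\,|\bar v|\le80\|\widetilde v\|$, so $\|\widetilde v\|\gtrsim\|v\|$. By Jensen's inequality, $L^2|\tX_k|^2\gtrsim(1+\beta)^{2(k-1)}L\Delta$. This proves both (a) and (b) when $\gamma L\ge80p$. From now on we assume $\gamma L<80p$.

\paragraph{Step 2: a comparison inequality.}
Let $h=L/80$, so that $\gamma h\le p\le1/2$. Suppose that $f_i(x)=hx^2/2$ for all $i$ and that $\tX_1=0$. Then $\tU_k=h\tX_k$. Lemma~\ref{lem:cons} with $\Gamma=\tX-\hX$, followed by Lemma~\ref{lem:track}(a), gives
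\[
\sum_k|\tX_k-\hX_k|^2\lesssim\frac{\gamma^2}{p^2}\sum_k|Z_k[U]|^2\lesssim(1+\omega)^2\sum_k|\tX_k|^2 .
\]
By the triangle inequality and Lemma~\ref{lem:noise},
\begin{equation}\label{comp}
\sum_k|\tX_k|^2\gtrsim\frac{\gamma^2}{(1+\omega)^2}\sum_{k\le T-r_0}v_k .
\end{equation}

\paragraph{Step 3: the rest of (a).}
Take $f_i(x)=hx^2/2$ with stochastic gradient $hx(1+\sqrt M\xi_{i,k})$. Start all nodes at $x_1$, where $hx_1^2/2=\Delta$. For $h\le L$ this problem lies in $\cP$.

If $\gamma LM/n\ge2$, choose $h=L$. Then \eqref{avg} gives
\[
\E\bar x_{k+1}^2\ge\big((1-\gamma L)^2+\gamma^2L^2M/n\big)\E\bar x_k^2\ge(1+\gamma^2L^2)\,\E\bar x_k^2 ,
\]
which proves the claim.

Otherwise, $\gamma L\Lambda_-\ge C$ implies $\gamma L\sqrt{MV_{\min}}\ge(C-82)(1+\omega)$. Choose $h=L/80$ and put $A_T=\sum_{k\le T}|X_k|^2$. We have $v_k\ge MV_{\min}h^2|X_k|^2$. For large $C$, \eqref{comp} therefore gives
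\[
A_T\ge2A_{T-r_0}\qquad\text{for all }T>r_0 .
\]
For $k\le r_0$, we have $|X_k|^2\ge(\E\bar x_k)^2\ge(1-p)^{2r_0}x_1^2\gtrsim x_1^2$. Hence $A_T\gtrsim Tx_1^2$ for $T\le r_0$, and $A_T\gtrsim2^jr_0x_1^2$ for $T\ge jr_0$ and $j\ge1$. Since $R(K)\ge h^2A_K/K$, part (a) follows.

\paragraph{Step 4: proof of (b).}
By (a), we may assume $\gamma L\Lambda_-<C$. Take exact gradients and $f_i(x)=hx^2/2$ with $h=\min\{L,1/(2\gamma K)\}$. Start all nodes at $x_1$, where $hx_1^2/2=\Delta$. DSGT is then gradient descent. As $(1-\gamma h)^K\ge1/2$, we get $R(K)\ge h\Delta/2$. If $h=L$, we are done. Otherwise $R(K)\ge\Delta/(4\gamma K)$ and $\gamma LK>1/2$.

Next take $h=L/80$, $X_1=0$ and the stochastic gradient $hx+\sigma\xi_{i,k}$. For large $C$, the condition $K\ge C/p$ ensures $K\ge\max\{4,2r_0\}$. For $k>K/2$,
\[
\E\bar x_k^2=\frac{\gamma^2\sigma^2}n\sum_{l=0}^{k-2}(1-\gamma h)^{2l}\gtrsim\frac{\gamma\sigma^2}{nL},
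\]
where we used $\gamma LK>1/2$. Also, \eqref{comp} holds with $v_k=\sigma^2\bar V$. The two problems together give
\[
\sup_{\cP}R(K)\gtrsim\frac\Delta{\gamma K}+\frac{\gamma L\sigma^2}n+\frac{\gamma^2L^2\sigma^2\bar V}{(1+\omega)^2}.
\]
The first term is at least $L\Delta\Lambda_-/(CK)$. Combining it with each of the other two by the weighted arithmetic--geometric mean inequality gives the remaining terms in (b). \qed

\section{Discussion}

\subsection{Network independent convergence rate}
Treat $L$, $\Delta$ and $\bar\sigma>0$ as constants. The first term of \eqref{rate} dominates once $K\gtrsim n^3\Sigma^2+n\Lambda^2$. Random links affect these two conditions differently. For $M=0$ they change the stepsize threshold by at most a factor of order $\sqrt\kappa$, compared with the fixed network $\bW$. Their effect on the gradient noise can be much larger.

\begin{example}
At each iteration, let a uniformly random pair among $n\ge3$ nodes average. Then $\cL=p(I-J)$ with $p=1/(n-1)$, and Proposition~\ref{prop}(c) gives $\omega\le2$. Each $W_k$ is an orthogonal projection, so $a_r:=\E\tr\Phi_r^\T\Phi_r=(n-1)(1-p)^r$. By symmetry, for every $j$,
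\[
nV_j=\sum_{r\ge0}\big(a_{r+1}+r^2(a_r-a_{r+1})\big)=\sum_{r\ge1}2ra_r=\frac{2(n-1)(1-p)}{p^2}.
\]
On the fixed network $\bW$, in contrast, $V_j\le1/p$. By Theorem~\ref{thm2}, this example attains every term of case (i) of Theorem~\ref{thm1} up to constants.
\end{example}

\subsection{Comparison with the centralized SGD}
For centralized SGD with the same $n$ mini-batches per iteration, \eqref{descent} holds with $\delta_k=0$. This gives \eqref{rate} with $\Lambda=1+M/n$ and $\Sigma=0$. In case (ii), DSGT has $\Lambda\le3M/n$ as soon as
\[
M\ge\max\{n(1+\omega)/p,\ n^2V_{\max}\}.
\]
If, in addition, all $\sigma_i$ vanish, DSGT attains the centralized rate $O(L\Delta M/(nK))$ for every $K$, with a linear speedup in $n$. In this regime the bound of \cite{ZY} is larger by a factor of order $n/(1-\rho)^2$.

\subsection{Speedup analysis on a ring}
Consider a ring with edge weights $1/4$. Then $p$ is of order $n^{-2}$, and $(\cL^\dagger)_{jj}=\frac1n\tr\cL^\dagger$ is of order $n$. Since $\sqrt{Mn}\le n^2+M/n$, case (ii) gives $\Lambda\lesssim n^2+M/n$. This is optimal by Theorem~\ref{thm2}. The corresponding value in \cite{ZY} is $(1+M)n^4$.

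Now let each link fail independently with probability $1/2$ at each iteration, and use exact gradients. Then $\omega\le4$. For small $\epsilon$, DSGT with the best constant stepsize needs $\Theta(n^2L\Delta/\epsilon)$ iterations in the worst case to reach $R(K)\le\epsilon$. The term of order $(1-\rho)^{-2}/K$ in \cite{SHP} alone accounts for order $n^4L\Delta/\epsilon$ iterations.

\section{Conclusion}
We enlarged the stepsize range in the theorem of Zhang and You and extended the theorem to i.i.d.\ networks. For lazy networks with symmetric mean, the range is linear in the spectral gap up to the factor $\sqrt\kappa$. The variance growth constant enters through $M/n$ and a square-root network term.

Some questions remain open. We do not know whether $\sqrt\kappa$ is necessary. The upper and lower bounds on the term in $\sqrt M$ may differ when the $V_j$ are very unequal, and we do not claim that case (iii) is tight. Our lower bounds are for constant stepsizes and for the criterion $R(K)$, which includes the consensus error.

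\appendix

\section{Proof of Lemma \ref{lem:weight}}\label{appA}
Put $q_j=Q^{1/2}\ve_j$, $\nu_j=\|q_j\|^2\le1/p$ and $d_j=\sum_i\bW_{ij}\|q_i-q_j\|^2$. Then
\[
Q^{1/2}W\ve_j=q_j+\sum_{i\ne j}W_{ij}(q_i-q_j).
\]
Since $\sum_{i\ne j}W_{ij}\le1/2$, Cauchy--Schwarz gives $\chi_j\le d_j/2$. The $(j,j)$ entry of the identity $Q=I-J+\E W^\T QW$ reads
\[
0=1-\frac1n+2\sum_i\bW_{ij}\,q_j^\T(q_i-q_j)+\chi_j .
\]
Using $2q_j^\T(q_i-q_j)=\nu_i-\nu_j-\|q_i-q_j\|^2$, we obtain
\begin{equation}\label{point}
d_j/2\le d_j-\chi_j\le1-(\cL\nu)_j .
\end{equation}
Summing over $j$ gives $\sum_j\chi_j\le n$.

Now let $A=\sum_jd_ju_j^2$. Multiply \eqref{point} by $u_j^2$ and sum. By the symmetry of $\bW$ and the bound $|\nu_i-\nu_j|\le2p^{-1/2}\|q_i-q_j\|$,
\begin{align*}
\frac A2&\le\|u\|^2-\frac12\sum_{i,j}\bW_{ij}(\nu_i-\nu_j)(u_i^2-u_j^2)\\
&\le\|u\|^2+\frac2{\sqrt p}\sum_{i,j}\bW_{ij}\|q_i-q_j\|\,|u_j|\,|u_i-u_j|\\
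&\le\|u\|^2+2\sqrt{2A\,u^\T\cL u/p}\ \le\ \|u\|^2+\frac A4+\frac8p\,u^\T\cL u .
\end{align*}
Thus $\sum_j\chi_ju_j^2\le A/2\le2\|u\|^2+16\,u^\T\cL u/p$. \qed

\section{Proof of Proposition \ref{prop}}\label{appB}
(a) Jensen's inequality and Lemma~\ref{lem:basic} give $(1-p)^2\le\rho^2\le1-p$, which proves the first claim. The same lemma gives $\E N^\T QN\preceq I/p$. Moreover, $\E N^\T QN\preceq\E(I-W)^\T Q(I-W)$. The trace of the last matrix is $\sum_j\chi_j\le n$.

(b) Here $N=0$. For an eigenvalue $z\in[0,1)$ of $W$, summing the series gives
\[
\sum_{r\ge0}\big((r+1)z^{r+1}-rz^r\big)^2=\frac{2z^2}{(1-z)(1+z)^3}\le\frac1{1-z}.
\]
The identity is the real case of \cite[Lemma 4]{ACS}. Hence $\sum_rG_r^\T G_r\preceq\cL^\dagger$.

(c) Put $\varrho=\max_eb_e^\T\cL^\dagger b_e$. In the uncorrelated case, expand $\E N^\T\cL^\dagger N$ directly. In the gossip case, first bound it by $\E(I-W)^\T\cL^\dagger(I-W)$. In both cases the cross terms vanish. Since $0\le w_e\le1/2$,
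\[
\E N^\T\cL^\dagger N\preceq\sum_e\E[w_e^2]\,(b_e^\T\cL^\dagger b_e)\,b_eb_e^\T\preceq\frac\varrho2\cL .
\]
Let $P=\cL^\dagger+\frac\varrho2(I-J)$. Lemma~\ref{lem:basic} and the inequality $(1-\mu)^2/\mu\le1/\mu-1$ give
\[
\E W^\T PW\preceq\bW\cL^\dagger\bW+\frac\varrho2\cL+\frac\varrho2(I-J-\cL)\preceq P-(I-J).
\]
Iterating this inequality shows that $Q\preceq P$. Therefore $\E N^\T QN\preceq\varrho\cL$, which is the first bound. Finally, $\cL\succeq(\E w_e)b_eb_e^\T$ implies $b_e^\T\cL^\dagger b_e\le1/\E w_e$, and $\|\cL\|\le2d\max_e\E w_e$. \qed

\end{document}
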